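# The Running-Time Exponent of Convex Multistage Stochastic Programs without Finite Support, in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to compute the value of a convex multistage stochastic program within $\varepsilon=2^{-p}$ when the noises need not have finite support. The data are bounded and semialgebraic, the noises are independent, recourse is relatively complete, and the expected cost-to-go functions are Lipschitz. Each stage has at most $d$ states, controls and noise coordinates, with $d$ fixed. For $T$ stages, $n$ state variables and input size $N$, let $\Gamma=1+n+\dots+n^{T-1}$. We give a deterministic algorithm with running time $(N+p+\Gamma)^{O_d(\Gamma)}$. Under the Exponential Time Hypothesis (ETH), an exponent $\Omega(\Gamma)$ is necessary even for linear problems, whereas finitely supported linear problems have exponent $O(T)$. If only the right-hand sides are random and $n\ge3$, the exponent is still exponential in $T$ under ETH, and the problem is $\sharp P$-hard with $O(\log N)$ stages.

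**Keywords:** Multistage stochastic programming, continuous distributions, computational complexity, semialgebraic geometry.

**Mathematics Subject Classification:** 90C15, 90C39, 90C60, 14P10.

## 1. Introduction

In a multistage stochastic program, a planner alternates between observing a random variable and taking a decision, over $T$ stages, so as to minimize an expected total cost. If the problem is linear and each random variable takes finitely many listed values, it is a linear program on a scenario tree. An input of $N$ bits is then solved exactly in time $N^{O(T)}$. Inflows, demands and prices, however, are usually modelled by continuous distributions.

Forcier and Leclère [10] showed that Stochastic Dual Dynamic Programming (SDDP) [20] does not need finite support, and neither does their wider class of Trajectory Following Dynamic Programming (TFDP) algorithms. Their iteration bounds are powers of $1/\varepsilon$. For a class of linear problems, they also compute each cut exactly by polyhedral geometry. It is natural to ask how far geometry can go: if the whole problem is to be solved in time polynomial in $\log(1/\varepsilon)$, what replaces the exponent $O(T)$?

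We answer this question when the dimension of each stage is fixed. With $n$ state variables, the exponent is proportional to
$$\Gamma=\Gamma(n,T):=1+n+\dots+n^{T-1}.$$
The upper bound holds under Assumptions 1–3 below, and the lower bound is conditional on ETH. The numbers of controls and noise coordinates affect only the constant of proportionality.

### 1.1. Problem setting

Fix integers $1\le n\le d$. At stage $t\in[T]$ the planner is in a state $x\in X_{t-1}\subset\mathbb R^n$ and observes a value $\xi$ of the noise $\boldsymbol\xi_t\in[0,1]^d$. The planner chooses a next state and a control $(y,w)\in\mathcal X_t(x,\xi)\subset X_t\times\mathbb R^d$, and pays $\ell_t(y,w,\xi)$. The initial state $x_0$ is rational, and $X_0=\{x_0\}$. The expected cost-to-go functions are $V_T=0$ and
$$\hat V_{t-1}(x,\xi)=\inf_{(y,w)\in\mathcal X_t(x,\xi)}\ \ell_t(y,w,\xi)+V_t(y),\qquad V_{t-1}(x)=\mathbb E\big[\hat V_{t-1}(x,\boldsymbol\xi_t)\big].\tag{1}$$

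**Assumption 1.** (Independence and semialgebraic data) *The noises are independent, and $\boldsymbol\xi_t$ has a density $\rho_t$. The sets $X_t$ and the graphs of $\mathcal X_t$, $\ell_t$ and $\rho_t$ are semialgebraic and defined over $\mathbb Q$.*

**Assumption 2.** (Convexity and recourse) *Each $X_t$ is nonempty, compact and convex. For every $\xi$, the map $\mathcal X_t(\cdot,\xi)$ has nonempty values on $X_{t-1}$ and a convex graph, on which $\ell_t(\cdot,\cdot,\xi)$ is convex.*

**Assumption 3.** (Bounds) *An integer $R\ge1$ is given in binary such that $X_t\subset[-R,R]^n$, $\rho_t\le R$, $|\ell_t|\le R$ at feasible points, and $V_t$ is $R$-Lipschitz on $X_t$.*

The functions $V_t$ and $\hat V_t(\cdot,\xi)$ are then convex and bounded by $TR$. Since $V_t$ is a uniform limit of polynomials, $\hat V_{t-1}$ is a uniform limit of semialgebraic functions, hence Borel.

Let $N$ be the bit length of the instance. To *solve* it to precision $p$ means to output a rational number within $2^{-p}$ of $V_0(x_0)$. The instance is *normalized* if $R=1$. It is *linear* if its constraints are $A_t(y,w)+B_tx\le b_t$ and its losses are $c_t^\top(y,w)$, with coefficients piecewise affine in $\xi$.

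**Remark 1.1.** (Distributions covered) The data may depend discontinuously on $\xi$. The model therefore includes finitely supported coefficients, uniform laws on polytopes, histograms and their mixtures. Costs, right-hand sides and matrices may all be random and may be dependent within a stage. The number of constraints is not fixed.

### 1.2. Review of known complexity results

Iteration bounds for SDDP were obtained by Lan [16] and by Zhang and Sun [24], and extended to general distributions in [10]. Leclère [18] recently proved bounds polynomial in $T$ for randomly sampled forward passes. For continuous states, all these bounds are powers of $1/\varepsilon$.

Two-stage linear problems are $\sharp P$-hard to solve to high precision when the noise dimension is part of the input [7, 12]. Single-item inventory problems are $\sharp P$-hard when the horizon is part of the input [11]. In these reductions, the number of random variables grows at least linearly with the number of items in the counting problem being encoded. In our $\sharp P$-hardness reduction it grows logarithmically.

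The closest positive result is due to Forcier, Gaubert and Leclère [9]. They treat linear problems with general cost distributions and finitely supported constraints, for which the functions $V_t$ are polyhedral. They obtain time polynomial in $\log(1/\varepsilon)$ when the horizon and certain dimensions are fixed. Buchheim [4] obtains such a bound for two-stage linear problems when the noise dimension and the number of second-stage constraints are fixed. Our concern is the degree of the polynomial, including for cost-to-go functions that are not polyhedral.

Several of our tools have established origins. Subdividing according to the signs of derivatives comes from the theory of smooth parametrizations [3, 23], for which Binyamini and Novikov [2] proved polynomial bounds. High-precision integration is studied in [14] for univariate piecewise polynomial representations, and in [15] for semialgebraic volumes. Lemma 3.2 is a signed version, in the spirit of Lawrence [17], of the vertical decomposition of [5]. The lower bound uses the usual splitting of Subset Sum into a $k$-SUM instance (compare [19]). It was also suggested by the link between random costs and fiber polytopes in [9].

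### 1.3. Contributions and structure of the paper

For fixed $d$ and under Assumptions 1–3, we prove the following.

- Every instance can be solved in time $(N+p+\Gamma)^{O_d(\Gamma)}$ (Theorem 4.1).
- Under ETH, the exponent must be $\Omega(\Gamma)$, already for linear instances (Theorem 4.5). For linear problems, giving up finite support therefore leaves the exponent linear in $T$ when $n=1$ and makes it exponential in $T$ when $n\ge2$.
- For inputs of size polynomial in $p=\log(1/\varepsilon)$, time $\varepsilon^{-o(1)}$ is attainable when $\Gamma=o(p/\log p)$. Under ETH it is not attainable throughout the range $\Gamma\le p/\log p$ (Corollary 4.6).
- With random right-hand sides only, the exponent is $\Omega(\Gamma(\lceil n/2\rceil,T))$ under ETH. Three state variables and $O(\log N)$ stages give $\sharp P$-hardness (Theorem 5.1).

Section 2 rewrites a regularized Bellman equation as an integral with no minimization over the next cost-to-go function. Section 3 shows how to evaluate such integrals. Section 4 proves the matching bounds, and Section 5 treats right-hand-side uncertainty. The approximation result used in Section 3 is proved in the appendix.

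### 1.4. Notation

We write $[k]=\{1,\dots,k\}$. Norms are Euclidean and logarithms are in base 2. The letter $C$ denotes constants that depend only on $d$ and may change between occurrences. Throughout, $S=N+p+\Gamma$.

The *size* of a semialgebraic set is the bit length, taken to be at least 2, of a quantifier-free formula describing it, with polynomials written densely. Functions are described by their graphs. The number of real variables is always bounded in terms of $d$. We use two standard facts from [1].

*Quantifier elimination.* A first-order formula with boundedly many variables and quantifiers can be made quantifier-free in polynomial time. The sign conditions realized by a family of polynomials can be listed in polynomial time, with an algebraic sample point for each. Hence infima, limits, derivatives of bounded order, and compositions of boundedly many semialgebraic functions are computable in polynomial time.

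*Strips.* Call a semialgebraic subset of $\mathbb R^k\times\mathbb R$ a *strip* if each of its fibers over $\mathbb R^k$ is empty, a point or an open interval. Given finitely many semialgebraic sets, one can compute in polynomial time a partition into strips such that each set is a union of strips. To do so, close their polynomials under differentiation in the last variable and list the realized sign conditions. Each defines a strip by Thom's lemma.

## 2. Dynamic Programming in integral form

In this section we rescale the states, replacing $R$ by $R^2$, so that $X_t\subset[-1,1]^n$. Set $H=TR$, $Q=[-2,2]^n$ and $Q'=[-3,3]^n$.

### 2.1. A regularized recursion

Each $X_t$ contains a ball of its affine hull with radius $r=2^{-S^C}$. Indeed, the admissible radii in $(0,1]$ form a nonempty set defined by a formula with boundedly many variables. Their supremum is thus a positive root of an integer polynomial of size $S^C$, and Cauchy's bound applies.

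Choose powers of two $\theta,\Lambda,\mu$, in this order and as close as possible to the bounds
$$\theta\le\frac{2^{-p}}{48nTH},\qquad \Lambda\ge\frac{2H}{\theta r},\qquad \mu\le\frac{2^{-p}}{32nT\Lambda^2}.\tag{2}$$
Each has at most $S^C$ bits. Let
$$\varphi(g)=\prod_{i=1}^n\frac{35}{32\mu}\Big(1-\frac{g_i^2}{\mu^2}\Big)_+^3 .$$
This is a semialgebraic probability density of class $C^2$, supported in $[-\mu,\mu]^n$.

We apply a Lipschitz regularization to the incoming state, as in [24], and a Moreau regularization to the outgoing state:
$$L_t(x,u,\xi)=\inf\Big\{\ell_t(y,w,\xi)+\Lambda\|x-z\|+\frac{\|u-y\|^2}{2\mu}\ :\ z\in X_{t-1},\ (y,w)\in\mathcal X_t(z,\xi)\Big\}.$$
This function is finite and semialgebraic of size $S^C$. It is convex in $(x,u)$ and $\Lambda$-Lipschitz in $x$. In $u$, it is the Moreau envelope of a closed convex function with domain in $X_t$. By [21, Theorem 2.26], $\nabla_uL_t=(u-y)/\mu$, where $y\in X_t$ is the proximal point. This gradient is $\mu^{-1}$-Lipschitz in $u$.

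Define $U_T=0$, $W_t=\varphi*U_t$ and
$$U_{t-1}(x)=\iint\rho_t(\xi)\,\varphi(g)\,\min_{u\in\mathbb R^n}\big\{L_t(x,u,\xi)+W_t(u)-g^\top u\big\}\,dg\,d\xi .\tag{3}$$
The vector $g$ acts as a small random price on the next state.

**Lemma 2.1.** *Under Assumptions 1–3:*

*(i) the functions $U_t$ and $W_t$ are convex and $\Lambda$-Lipschitz on $\mathbb R^n$;*

*(ii) for $g\in[-\mu,\mu]^n$, the minimum in (3) is attained and all minimizers lie in $Q$;*

*(iii) $|W_t-U_t|\le2^{-p-2}$ on $\mathbb R^n$, and $|U_t-V_t|\le2^{-p-2}$ on $X_t$.*

**Proof.** Assume (i) at time $t$. The function $G(u)=W_t(u)-g^\top u$ is $2\Lambda$-Lipschitz and $L_t$ grows quadratically in $u$, so the minimum is attained. At a minimizer, $\|u-y\|=\mu\|\nabla G(u)\|\le2\mu\Lambda<1$ for some $y\in X_t$. This gives (ii). Partial minimization and averaging preserve convexity and the Lipschitz constant in $x$, so (i) follows by backward induction. Also $|W_t-U_t|\le\Lambda\mu\sqrt n\le2^{-p-2}$.

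Let $e_t=\sup_{X_t}|U_t-V_t|$. For $y\in X_t$,
$$\Big|\min_u\Big\{G(u)+\frac{\|u-y\|^2}{2\mu}\Big\}-U_t(y)\Big|\le2\mu\Lambda^2+\Lambda\mu\sqrt n+\mu n\le4n\mu\Lambda^2 .$$
The minimum in (3) is therefore within $e_t+4n\mu\Lambda^2$ of
$$I(x,\xi)=\inf_{z\in X_{t-1}}\hat V_{t-1}(z,\xi)+\Lambda\|x-z\| .$$

Let $x\in X_{t-1}$. Let $c$ be the center of a relative ball of radius $r$ in $X_{t-1}$, and set $x'=(1-\theta)x+\theta c$. The relative ball of radius $\theta r$ around $x'$ lies in $X_{t-1}$. Hence $\hat V_{t-1}(\cdot,\xi)$ has a subgradient $\gamma$ at $x'$ with $\|\gamma\|\le2H/(\theta r)\le\Lambda$. Since $\gamma^\top(c-x')\le2H$ and $x-x'=-\frac\theta{1-\theta}(c-x')$,
$$\hat V_{t-1}(x,\xi)\ \ge\ I(x,\xi)\ \ge\ \hat V_{t-1}(x',\xi)+\gamma^\top(x-x')\ \ge\ \hat V_{t-1}(x',\xi)-4\theta H .$$
Take expectations and use $|V_{t-1}(x')-V_{t-1}(x)|\le2\theta R\sqrt n$. With (2), this gives
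$$e_{t-1}\le e_t+4n\mu\Lambda^2+6n\theta H\le e_t+2^{-p-2}/T.$$
Since $e_T=0$, (iii) follows. □

### 2.2. Removing the minimization

Because of the random price, we can integrate over the minimizer instead of searching for it. The change of variables is the one underlying the Kac–Rice formula. Write $J=(\varphi,\nabla\varphi,\nabla^2\varphi)$, so that $J*U_t=(W_t,\nabla W_t,\nabla^2W_t)$. The restriction of $J*U_t$ to $Q$ depends only on the restriction of $U_t$ to $Q'$.

**Proposition 2.2.** (Integral form) *Under Assumptions 1–3, one can compute in time $S^C$ a semialgebraic function $\Phi_t$ on $Q'\times[0,1]^d\times Q\times\mathbb R^{1+n+n^2}$ such that*
$$U_{t-1}(x)=\int_{[0,1]^d}\int_Q\Phi_t\big(x,\xi,u,(J*U_t)(u)\big)\,du\,d\xi\qquad\forall x\in Q'.\tag{4}$$
*It is bounded by $2^{S^C}$ and is $2^{S^C}$-Lipschitz in its last argument.*

**Proof.** Fix $x$ and $\xi$, and let $F=L_t(x,\cdot,\xi)+W_t$. This function is convex and its gradient is Lipschitz on $Q$. The area formula [8, §3.3] gives, for bounded Borel $h$,
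$$\int_Qh(u)\det\nabla^2F(u)\,du=\int_{\mathbb R^n}\ \sum_{u\in Q:\ \nabla F(u)=g}h(u)\,dg .$$
Taking $h=1$ shows that almost every fiber is finite. For $g\in[-\mu,\mu]^n$, Lemma 2.1(ii) identifies the fiber with the nonempty convex set of minimizers of $F(u)-g^\top u$. For almost every such $g$ it is therefore a single point. Consequently,
$$\int\varphi(g)\min_u\{F(u)-g^\top u\}\,dg=\int_Q\big(F-u^\top\nabla F\big)\,\varphi(\nabla F)\,\det\nabla^2F\,du .$$
This proves (4) for
$$\Phi_t(x,\xi,u,\zeta)=\rho_t(\xi)\,\big(L_t+\zeta_0-u^\top(\nabla_uL_t+\zeta_1)\big)\,\varphi(\nabla_uL_t+\zeta_1)\,\det(\nabla_u^2L_t+\zeta_2),$$
where $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ and $\nabla_u^2L_t$ is set to zero where it does not exist.

On the stated domain, $L_t$ and its first two derivatives in $u$ are bounded by $2^{S^C}$. By Lemma 2.1, so is $J*U_t$ on $Q$. We clip each coordinate of $\zeta$ at this bound before inserting it in the formula. This preserves (4) and gives both stated bounds. Quantifier elimination computes the resulting function. □

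### 2.3. Algorithm

**Definition 2.3.** (Term) A *term* is a function $\mathbb 1_AP$, where $A$ is a semialgebraic set and $P$ is a polynomial with dyadic coefficients. Its size is the sum of the sizes of $A$ and $P$.

The algorithm stores each $U_t$ approximately, as a long sum of small terms. The sets of different terms may overlap.

> **Algorithm 1.** *Data:* an instance, a precision $p$, and a working precision $q$.
>
> 1. Set $\tilde U_T=0$.
> 2. For $t=T,\dots,1$:
>    - (a) compute a vector $\psi_t$ of sums of terms within $2^{-q}$ of $J*\tilde U_t$ in $L^1(Q)$;
>    - (b) compute a sum of terms $\tilde U_{t-1}$ within $2^{-q}$, in $L^1(Q')$, of $x\mapsto\iint\Phi_t(x,\xi,u,\psi_t(u))\,du\,d\xi$.
> 3. Return $(\varphi*\tilde U_0)(x_0)$, computed within $2^{-p-2}$.

The functions $\tilde U_t$ need not be convex or continuous. Convexity is used only for the exact identity (4).

## 3. Geometric tools for general distributions

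Applying quantifier elimination to a whole cost-to-go function would raise its size to a power $C$ at each stage, giving an exponent $C^T$. To obtain the base $n$, we need two sharper facts. Integration can restore the individual terms to a fixed small size, and step (b) essentially raises only their number to the power $n$.

### 3.1. Integration with small terms

**Proposition 3.1.** *Let $B_1\subset[-3,3]^k$ and $B_2\subset[-3,3]^l$ be full-dimensional boxes with integer vertices, where $k+l$ is bounded in terms of $d$ and $k=0$ is allowed. Let $q\ge1$, and let $f:B_1\times B_2\to[-2^q,2^q]$ be semialgebraic of size $s$. In time $(s+q)^C$ one can compute a sum of terms within $2^{-q}$ of $\int_{B_2}f(\cdot,y)\,dy$ in $L^1(B_1)$. Each term has size at most $(q+\log s)^C$.*

**Proof.** See Appendix A. □

The size of each output term depends only polylogarithmically on the size of the input.

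### 3.2. Signed decomposition of an arrangement

An arrangement of $M$ surfaces of bounded degree in $\mathbb R^n$ has $O(M^n)$ cells, but a single cell may have a long description. Vertical decomposition [5] produces simple cells at the price of an exponent close to $2n$. Signs let us keep the exponent $n$.

**Lemma 3.2.** *Let $k\le d$, and let $A_1,\dots,A_M\subset\mathbb R^k$ be semialgebraic sets of size at most $s$. Write $\sigma(u)=\{j:u\in A_j\}$. In time $(Ms)^C$ one can compute at most $M^ks^C$ triples $(\epsilon_i,B_i,\sigma_i)$, with $\epsilon_i=\pm1$, $B_i$ semialgebraic of size at most $s^C$, and $\sigma_i\subset[M]$, with the following property. For almost every $u$, every real function $G$ on the subsets of $[M]$ satisfies*
$$G(\sigma(u))=\sum_i\epsilon_i\,\mathbb 1_{B_i}(u)\,G(\sigma_i).\tag{5}$$

**Proof.** We use induction on $k$. For $k=0$, one triple suffices.

Write $u=(x,y)\in\mathbb R^k\times\mathbb R$. For each $j$ separately, partition the space into strips compatible with $A_j$. Take the endpoints of their fibers as functions of $x$, with value 0 where an endpoint is infinite or undefined. This gives $K\le Ms^C$ functions $h_1,\dots,h_K$, each of size at most $s^C$. The map $\sigma(x,\cdot)$ is locally constant away from the points $h_l(x)$.

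Let $\sigma_0(x)$ be its value near $-\infty$, and let $\sigma_l^-(x)$ and $\sigma_l^+(x)$ be its left and right limits at $h_l(x)$. Set $\tau_l(x)=\{l'<l:h_{l'}(x)=h_l(x)\}$. For $y\notin\{h_1(x),\dots,h_K(x)\}$, summing the jumps to the left of $y$ gives
$$G(\sigma(x,y))=G(\sigma_0(x))+\sum_{l=1}^K\mathbb 1_{y>h_l(x)}\,\mathbb 1_{\tau_l(x)=\emptyset}\,\big(G(\sigma_l^+(x))-G(\sigma_l^-(x))\big).$$
The factor involving $\tau_l$ counts coinciding endpoints once.

For each $l$ and each sign, the pair $(\sigma_l^\pm(x),\tau_l(x))$ records the membership of $x$ in at most $M+K$ subsets of $\mathbb R^k$. Each subset is defined from $h_l$ and a single $A_j$ or $h_{l'}$, so it has size at most $s^C$. Apply the induction hypothesis to this family and discard the triples whose $\tau$-part is nonempty. Replace each remaining set $B$ by $\{x\in B,\ y>h_l(x)\}$, and reverse the signs coming from $\sigma_l^-$. Apply the induction hypothesis to $\sigma_0$ as well, replacing $B$ by $B\times\mathbb R$.

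The resulting triples satisfy (5). There are at most $(2K+1)(M+K)^ks^C\le M^{k+1}s^{C}$ of them, after enlarging $C$, and the construction takes time $(Ms)^C$. □

**Proposition 3.3.** *Let $\psi:\mathbb R^n\to\mathbb R^{1+n+n^2}$ consist of $M$ terms in total, each of size at most $s$. Let $\Phi$ be semialgebraic of size at most $s$, with $|\Phi|\le2^q$. In time $(Msq)^C$ one can approximate*
$$x\mapsto\int_{[0,1]^d}\int_Q\Phi(x,\xi,u,\psi(u))\,du\,d\xi$$
*within $2^{-q}$ in $L^1(Q')$ by at most $M^n(s+q+\log M)^C$ terms, each of size at most $(q+\log(sM))^C$.*

**Proof.** Write $\psi=\sum_j\mathbb 1_{A_j}P_j$ with vector-valued polynomials $P_j$, and let $P_\sigma=\sum_{j\in\sigma}P_j$. Since the coefficients are dyadic, each $P_\sigma$ has size at most $(s+\log M)^C$.

We have $\psi(u)=P_{\sigma(u)}(u)$. The exceptional set in (5) does not depend on $G$, so for almost every $u$ and all $x,\xi$,
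$$\Phi(x,\xi,u,\psi(u))=\sum_i\epsilon_i\,\mathbb 1_{B_i}(u)\,\Phi(x,\xi,u,P_{\sigma_i}(u)).$$
There are $K\le M^ns^C$ summands. Each is bounded by $2^q$ and has size at most $(s+\log M)^C$. Apply Proposition 3.1 to each, with parameter $q+\lceil\log K\rceil$. □

## 4. Complexity results

### 4.1. Upper bound

**Theorem 4.1.** *For every $d$ there is a constant $C$ such that each instance satisfying Assumptions 1–3 can be solved to precision $p$, deterministically, in $(N+p+\Gamma)^{C\Gamma}$ bit operations.*

**Proof.** Run Algorithm 1 with $q=S^{C_4}$. The constants $C_1,C_2,C_3,C_4$ below depend only on $d$ and are chosen in this order. We take $C_1$ to be twice the exponent in the last size bound of Proposition 3.3. The constant $C_4$ is large enough that
$$q\ge3,\qquad q^{2C_2}\le2^q,\qquad q^{C_3\Gamma}\le2^q,$$
and that each $\Phi_t$ has size at most $q$ and is bounded by $2^q$. This is possible because $\Gamma\le S$.

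*Size.* We show by backward induction that $\tilde U_t$ has at most $M_t=q^{C_3\Gamma(n,T-t)}$ terms, each of size at most $q^{C_1}$. This holds for $t=T$, with $\Gamma(n,0)=0$.

Suppose it holds at $t$. Each term is bounded by $2^{q^C}$ on $Q'$, and $M_t\le2^q$. For step (a), apply Proposition 3.1 with parameter $q^C$ to each function $(u,v)\mapsto J_i(u-v)\mathbb 1_A(v)P(v)$, where $J_i$ is a component of $J$ and $\mathbb 1_AP$ is a term of $\tilde U_t$. This produces $\psi_t$ with at most $M=M_tq^{C_2}$ terms, each of size at most $s=q^{C_2}$.

For step (b), use Proposition 3.3. Since $\log(sM)\le2q$, the new terms have size at most $(3q)^{C_1/2}\le q^{C_1}$. Their number is at most
$$M^n(s+q+\log M)^C\le M_t^n\,q^{C_3}=M_{t-1},$$
because $\Gamma(n,j+1)=1+n\Gamma(n,j)$. This completes the induction.

Step 3 applies Proposition 3.1, with $k=0$, to each term. Every step takes time polynomial in $qM_0$, so the total is $S^{C\Gamma}$.

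*Accuracy.* Let $\eta_t=\|\tilde U_t-U_t\|_{L^1(Q')}$. By Proposition 2.2 and the bound $|J|\le2^{S^C}$, there is $\beta\le S^C$, independent of $q$, such that $\varphi\le2^\beta$ and
$$\eta_{t-1}\le2^\beta(\eta_t+2^{-q}).$$
Hence $\eta_0\le2^{(\beta+1)T-q}$. For $C_4$ large, $(\varphi*\tilde U_0)(x_0)$ is within $2^\beta\eta_0\le2^{-p-2}$ of $W_0(x_0)$. The two errors in Lemma 2.1(iii) and the error in step 3 are each at most $2^{-p-2}$, so the total is at most $2^{-p}$. □

**Remark 4.2.** (First-stage decisions) If the first stage is deterministic, as in [10], an $\varepsilon$-optimal first decision can be found within the same bound. Restrict the first state to a box and bisect the coordinates in turn. Each time, keep the feasible half with the smaller computed value. After $K=O(n(p+\log(nR)))$ bisections, $V_1$ varies by at most $\varepsilon/4$ on the feasible part of the box. Computing values within $\varepsilon/(4K)$ loses at most $\varepsilon/2$ overall. Quantifier elimination then finds a feasible algebraic pair $(y,w)$, with $y$ in the box, that minimizes $\ell_1$ there within $\varepsilon/4$.

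### 4.2. One stage computes an $n$-fold convolution

Let $\nu$ be a probability measure on $\mathbb R/\mathbb Z$. We say that a convex function $v:\mathbb R\to\mathbb R$ has *curvature* $\nu$ if the measure $v''$ is the 1-periodic lift of $\nu$. It has *offset at most* $b$ if $|\gamma-y|\le b$ whenever $\gamma\in\partial v(y)$.

For $\omega\in[-\frac12,\frac12]^{n-1}$, set $c(\omega)=\sum_{i<n}\omega_i(e_i-e_n)$, where $(e_i)$ is the standard basis of $\mathbb R^n$. Let $\boldsymbol\omega$ be uniform on this cube.

**Lemma 4.3.** *Let $v$ have curvature $\nu$ and offset at most $b$. Define*
$$f_\omega(x)=\min\Big\{\sum_{i=1}^nv(y_i)-c(\omega)^\top y\ :\ \sum_{i=1}^ny_i=x\Big\},\qquad v^+=n\,\mathbb E[f_{\boldsymbol\omega}].$$
*Then $v^+$ has curvature $\nu^{*n}$ and offset at most $nb$. Every minimizer satisfies $|y_i-x/n|\le2b+n/2$.*

**Proof.** The minimum is attained because $v$ grows quadratically. A feasible $y$ is optimal exactly when, for some $\lambda$, we have $\lambda+c_i(\omega)\in\partial v(y_i)$ for all $i$. These multipliers $\lambda$ are the subgradients of $f_\omega$ at $x$. Since $\sum_ic_i(\omega)=0$, summing the inequalities $|\lambda+c_i(\omega)-y_i|\le b$ gives $|n\lambda-x|\le nb$. This proves the offset bound. With $|c_i(\omega)|\le n/2$, it also proves the bound on minimizers.

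Let $Y$ be the inverse of $\partial v$. It is single-valued outside a countable set, and $Y(\gamma+1)=Y(\gamma)+1$. The inverse of $\partial f_\omega$ is, almost everywhere, $\lambda\mapsto\sum_iY(\lambda+c_i(\omega))$. The second derivative of a superlinear convex function is the image of Lebesgue measure under the inverse of its subdifferential. Thus, for Borel $h\ge0$,
$$\int h\,d(v^+)''=n\int_{[-\frac12,\frac12]^{n-1}}\int_{\mathbb R}h\Big(\sum_iY(\lambda+c_i(\omega))\Big)d\lambda\,d\omega=\int_{\mathcal D}h\Big(\sum_iY(\gamma_i)\Big)d\gamma .$$
Here $\mathcal D$ is the image of $(\lambda,\omega)\mapsto\lambda\mathbf 1+c(\omega)$, a linear map with absolute determinant $n$.

The last integrand is invariant under the lattice generated by the vectors $e_i-e_n$. Up to null sets, both $\mathcal D$ and $[0,1)^{n-1}\times\mathbb R$ are fundamental domains of this lattice, so we may integrate over the latter. There, $Y(\gamma_1),\dots,Y(\gamma_{n-1})$ are independent with law $\nu$ modulo 1, and $Y$ sends $d\gamma_n$ to the periodic lift of $\nu$. The image measure of the sum is the periodic lift of $\nu^{*n}$. □

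### 4.3. Lower bound

An instance of Subset Sum consists of $m$ positive integers with sum $\Sigma$ and an integer target $b_0\in[0,\Sigma]$. Let $\mathcal N$ be the number of subsets of items with sum $b_0$.

**Proposition 4.4.** *Fix $n$, and let $T$ satisfy $\Gamma=\Gamma(n,T)\le m$. In time $2^{m/\Gamma}\operatorname{poly}(m,\log\Sigma)$ one can construct three normalized linear instances with $T$ stages and $d=n$. They satisfy Assumptions 1–3 and have deterministic matrices. Their values to precision $p=O(m+\log\Sigma)$ determine $\mathcal N$ in polynomial time.*

**Proof.** *The measure.* Split the items into $\Gamma$ groups of size at most $\lceil m/\Gamma\rceil$, and let $B=\Gamma\Sigma+1$. For each group $i\in[\Gamma]$ and each of its subsets, with sum $s$, put the number $s+2^{i-1}B$ in a list $\mathcal A$. Then $|\mathcal A|\le\Gamma2^{\lceil m/\Gamma\rceil}$.

Set $b=b_0+(2^\Gamma-1)B$. A sum of $\Gamma$ entries equals $b$ exactly when their parts $s$ sum to $b_0$ and their powers of two sum to $2^\Gamma-1$. These powers must then be distinct, since $2^\Gamma-1$ is not a sum of fewer than $\Gamma$ powers of two. Exactly $\Gamma!\,\mathcal N$ ordered $\Gamma$-tuples of entries therefore have sum $b$.

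Let $Z=\Gamma2^\Gamma B$, which exceeds $b$ and every sum of $\Gamma$ entries. Let $\boldsymbol a\in[0,1)$ be a uniformly chosen entry divided by $Z$, and let $\nu$ be its law. Then
$$\nu^{*\Gamma}(\{b/Z\})=\frac{\Gamma!}{|\mathcal A|^\Gamma}\,\mathcal N,\qquad \frac{\Gamma!}{|\mathcal A|^\Gamma}\ge(2e)^{-\Gamma}2^{-m}\ge2^{-4m}.\tag{6}$$
Let $v$ be the piecewise linear convex function with curvature $\nu$ whose value and right derivative vanish at 0. Its offset is at most 1.

*The program.* Set $D_t=(2\Gamma+n+1)(t+1)$ and $D=D_{T-1}$. Take $X_t=[-D_t,D_t]^n$ for $1\le t<T$, and $X_T=\{0\}$.

At stage $t<T$, the planner observes independent copies of $\boldsymbol\omega$, of $\boldsymbol a$, and of a uniform index $\boldsymbol I\in[n]$. From state $x$, the planner chooses $y\in X_t$ subject to
$$\sum_jy_j=x_I-a,\qquad\text{at cost}\quad -n^{2t}c(\omega)^\top y .\tag{7}$$
The constraint can be written with deterministic matrices as
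$$\Big|\sum_jy_j-x_i+a\Big|\le2D\,\mathbb 1_{I\ne i}\qquad\forall i\in[n].$$
One uniform coordinate generates $(\boldsymbol I,\boldsymbol a)$, so the noise has dimension $n$.

The last stage costs $n^{2(T-1)}\sum_iw_i$, subject to $v(x_i)\le w_i\le D^2$. On $[-D,D]$, the function $v$ is the maximum of at most $2D|\mathcal A|+1$ affine functions, which are obtained by sorting $\mathcal A$. This gives the stated construction time.

*Its cost-to-go functions.* Let $\Gamma_t=\Gamma(n,T-t)$. Define $v_{T-1}=v$ and $v_{t-1}=\mathbb E[v_t^+(\cdot-\boldsymbol a)]$. Since $\Gamma_{t-1}=1+n\Gamma_t$, Lemma 4.3 shows that $v_t$ has curvature $\nu^{*\Gamma_t}$ and offset at most $\Gamma_t$. We claim that
$$V_t(x)=n^{2t}\sum_{i=1}^nv_t(x_i)\qquad\text{on }X_t,\quad 0\le t<T,\tag{8}$$
provided $x_0\in[-1,1]^n$.

This is clear for $t=T-1$. Suppose it holds at $t$. By Lemma 4.3, the minimizers of stage $t$ without the box constraint satisfy $|y_i|\le D_{t-1}+1+2\Gamma+n/2\le D_t$. The box can thus be dropped. Averaging over $\boldsymbol\omega$ and $\boldsymbol a$ gives $n^{2t-1}v_{t-1}(x_I)$, and averaging over $\boldsymbol I$ gives (8) at $t-1$.

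*Recovering the count.* The three instances have $x_0=z\mathbf 1$, with $z\in\{(b-1)/Z,\ b/Z,\ (b+1)/Z\}$. The measure $v_0''$ is supported on $Z^{-1}\mathbb Z$. By (8), the second difference of the three values is
$$\frac nZ\,\nu^{*\Gamma}(\{b/Z\}).$$
By (6), rounding recovers $\mathcal N$ from values known within $2^{-p_0}$, where $p_0=4m+\lceil\log Z\rceil+4$.

*The assumptions.* Recourse holds because $y=\frac{x_I-a}n\mathbf 1$ is feasible in (7), and because $|v|\le D^2$ on $[-D,D]$. Since $T\le\Gamma$ and $n^{T-1}\le\Gamma$, the states, losses and Lipschitz constants are bounded by a polynomial in $\Gamma$. Rescaling states and losses makes $R=1$ and adds $O(\log(2\Gamma))$ bits to the required precision. □

ETH asserts that, for some $\delta>0$, 3-SAT on $k$ variables cannot be decided in time $O(2^{\delta k})$. Combine the sparsification lemma [13] with the reduction in [6, §34.5.5]. Under ETH, they give an absolute constant $c>0$ such that Subset Sum with $m$ items of $O(m)$ bits cannot be decided in time $O(2^{cm})$. The same reduction preserves the number of solutions, so computing $\mathcal N$ is $\sharp P$-hard [22].

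**Theorem 4.5.** *Assume ETH, and fix $n,T\ge1$. Suppose an algorithm solves, in time $O((N+p)^E)$ with $E\ge1$, all normalized linear instances with $T$ stages and $d=n$ that satisfy Assumptions 1–3. Then $E\ge c\,\Gamma(n,T)$.*

**Proof.** By Proposition 4.4, the algorithm decides Subset Sum with $m\ge\Gamma$ items of $O(m)$ bits in time $2^{Em/\Gamma}\operatorname{poly}(m)$. Hence $E/\Gamma\ge c$. □

Under ETH, Theorems 4.1 and 4.5 show that the best exponent lies between $c\Gamma$ and $C\Gamma$, with $c$ absolute and $C$ depending only on $d$.

### 4.4. The critical horizon

We can now locate the horizon at which a power of $1/\varepsilon$, as in the TFDP bounds, becomes unavoidable.

**Corollary 4.6.** *Fix $n\le d$, let $\varepsilon=2^{-p}$, and consider instances satisfying Assumptions 1–3.*

*(i) Any family with $N\le p^{O(1)}$ and $\Gamma=o(p/\log p)$ can be solved in time $\varepsilon^{-o(1)}$.*

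*(ii) Under ETH there are $a,c'>0$ such that no algorithm solves, in time $O(\varepsilon^{-c'})$, all normalized linear instances with $N\le p^a$ and $\Gamma\le p/\log p$.*

**Proof.** Part (i) follows from Theorem 4.1.

For (ii), take a Subset Sum instance with $m$ items of $O(m)$ bits, and the largest $T$ such that $\Gamma\le m/\log m$. Since $\Gamma(n,T+1)\le(n+1)\Gamma(n,T)$, we have $m/\Gamma\le(n+1)\log m$. Proposition 4.4 therefore runs in polynomial time. We may take $m\le p=O(m)$. For large $m$, its instances satisfy the conditions in (ii) with a suitable $a$. An algorithm with $c'$ small enough would then contradict ETH. □

The transition occurs at $T=\log_n(p/\log p)+O(1)$ when $n\ge2$, and at $T$ of order $p/\log p$ when $n=1$.

## 5. Extension to right-hand-side uncertainty

Proposition 4.4 uses continuously distributed prices. In many applications of SDDP, only inflows and demands are random. The exponential growth persists in that case, because a random price can be simulated by one extra state.

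**Theorem 5.1.** *Consider normalized linear instances with $d=n$ that satisfy Assumptions 1–3 and have deterministic costs and matrices.*

*(i) Under ETH, for fixed $n$ and $T$, any algorithm solving them in time $O((N+p)^E)$, with $E\ge1$, has $E\ge c\,\Gamma(\lceil n/2\rceil,T)$.*

*(ii) For $n=3$, solving them is $\sharp P$-hard under Turing reductions, with $T=O(\log N)$ and $p$ given in unary.*

**Proof.** Start from the construction of Proposition 4.4 with $k=\lceil n/2\rceil$ states, before rescaling, and write $\Gamma=\Gamma(k,T)$. If $k=1$, its costs are already deterministic, so assume $k\ge2$.

Let $0<\eta\le1/(4D)$. At each stage $t<T$, delete the cost in (7) and add the states
$$z_i=\omega_i-\eta(y_i-y_k)\in[-1,1],\qquad i<k .$$
At stage $t+1$, observe an independent variable $\boldsymbol\chi$, uniform on $[-1,1]$, and pay $k^{2t}\eta^{-1}\sum_{i<k}|z_i-\chi|$. This payment is modelled by $k-1$ bounded controls. All randomness is now in the right-hand sides. There are at most $2k-1\le n$ states, controls and noise coordinates, and unused coordinates are fixed at zero.

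For $|z|\le1$ we have $\mathbb E|z-\boldsymbol\chi|=(1+z^2)/2$. The expected payment is therefore
$$\frac{k^{2t}}{2\eta}\sum_{i<k}(1+\omega_i^2)\ -\ k^{2t}c(\omega)^\top y\ +\ \frac{\eta k^{2t}}2\sum_{i<k}(y_i-y_k)^2 .$$
The first summand does not depend on the decisions, the second is the deleted cost, and the third lies in $[0,2\eta k\Gamma^2D^2]$. By backward induction, the new value equals the old one, plus a constant independent of $x_0$, plus an error of at most $2\eta kT\Gamma^2D^2$. The constant cancels in the second difference. We take $\eta=2^{-p_0}/\operatorname{poly}(\Gamma)$, so that the error is at most $2^{-p_0-1}$.

Each new cost-to-go function is a quadratic in $z$ plus a convex function of the original state. Formula (7) remains feasible when the box of incoming states is enlarged by 1. The latter function therefore extends convexly to the enlarged box, where it is bounded by $\operatorname{poly}(\Gamma)/\eta$. Its Lipschitz constant on the original box obeys a bound of the same form. Rescaling to $R=1$ thus adds $O(p_0)$ bits of precision.

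The time and precision bounds of Proposition 4.4 therefore hold for the new instances, and (i) follows as in Theorem 4.5. For (ii), take $k=2$ and the largest $T$ with $2^T-1\le m$. The reduction then runs in polynomial time, and $T=O(\log m)=O(\log N)$. □

**Limitations.** The constant $C$ in Theorem 4.1 comes from repeated quantifier elimination, and we make no claim that Algorithm 1 is practical. For right-hand-side uncertainty alone, our bounds place the base of the exponent between $\lceil n/2\rceil$ and $n$. In particular, they do not decide whether two states already force exponential growth in that case.

## A. Proof of the integration result

### A.1. Derivatives of semialgebraic functions

**Lemma A.1.** *Let $f:\mathbb R^k\times\mathbb R\to\mathbb R$ be semialgebraic of size $s$, and let $m\ge1$. In time $(s+m)^C$ one can compute a semialgebraic set $E$ and the functions $\partial_y^jf$ on $E$, for $j\le m$. Each fiber $E_x$ is open with finite complement, and $f(x,\cdot)$ is smooth on $E_x$.*

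**Proof.** Let $\mathcal P$ consist of the polynomials in $(x,y,z)$ describing the graph, together with all their derivatives in $z$. At each point of the graph, some $P\in\mathcal P$ satisfies $P=0\ne P_z$. Otherwise, each describing polynomial that vanishes there would vanish identically in $z$, and the graph would contain a vertical segment.

Let $E_P$ be the set of $(x,y)$ such that, near $y$, the function $f(x,\cdot)$ is continuous and its graph satisfies $P=0\ne P_z$. Set $E=\bigcup_PE_P$. A semialgebraic subset of $\mathbb R$ has finite boundary, and a semialgebraic function of one variable has finitely many discontinuities. Hence $E_x$ has finite complement.

On $E_P$, the implicit function theorem gives smoothness and $\partial_y^jf=A_j/P_z^{2j-1}$, evaluated at $z=f(x,y)$. Here $A_1=-P_y$ and
$$A_{j+1}=P_z\big(P_z\,\partial_yA_j-P_y\,\partial_zA_j\big)-(2j-1)A_j\big(P_zP_{zy}-P_yP_{zz}\big).$$
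Each step adds at most $2\deg P$ to the degree and at most $(s+m)^C$ to the bit length of the coefficients. Eliminating $z$ finishes the construction. □

**Lemma A.2.** *Let $F$ be smooth on an open interval, with $|F|\le B$. Suppose that $F^{(j)}$ and $F^{(j+1)}$ each have constant sign, where $j\ge1$. If $y$ is at distance at least $\varrho$ from the endpoints, then $|F^{(j)}(y)|/j!\le B(2e/\varrho)^j$.*

**Proof.** The function $|F^{(j)}|$ is monotone. For any $\varrho'<\varrho$, it is thus at least $|F^{(j)}(y)|$ on a closed interval of length $\varrho'$ on one side of $y$. The $j$-th finite difference of $F$ over this interval equals $(\varrho'/j)^jF^{(j)}(y')$ for some $y'$ in it, and has absolute value at most $2^jB$. Use $j^j\le e^jj!$ and let $\varrho'\to\varrho$. □

### A.2. Polynomial cells

The only *cell* in $\mathbb R^0$ is the point. A *cell* in $\mathbb R^{k+1}$ is a set $\{(x,y):x\in A,\ a(x)<y<b(x)\}$, where $A$ is a cell in $\mathbb R^k$ and $a,b$ are rational polynomials with $a<b$ on $A$. Cells are connected.

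**Lemma A.3.** *Let $q\ge1$, and let $f_1,\dots,f_L:[0,1]^k\to[-2^q,2^q]$ be semialgebraic of total size $s$. In time $(s+q)^C$ one can compute disjoint cells $A_\alpha\subset[0,1]^k$ and rational polynomials $P_{\alpha,i}$ such that:*

*(i) the cells cover the cube except for a set of measure at most $2^{-q}$;*

*(ii) $|f_i-P_{\alpha,i}|\le2^{-q}$ on $A_\alpha$;*

*(iii) each cell and each polynomial has size at most $(q+\log s)^C$.*

**Proof.** We use induction on the dimension. In dimension 0, the $f_i$ are algebraic numbers, and we approximate them by bisection.

For the induction step, write the variable as $(x,y)\in[0,1]^k\times[0,1]$. Extend the $f_i$ by zero, and set $m=2q+1$. Apply Lemma A.1 to each $f_i$, up to order $m+1$. Partition $[0,1]^k\times(0,1)$ into strips compatible with all the sets $E$ and with the signs of all these derivatives. On any fiber that is an interval, every $f_i(x,\cdot)$ is smooth and these derivatives have constant signs.

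*Subdivision.* Identify each such fiber affinely with $(0,1)$. For $2\le j\le q+3$, cut $[2^{-j},2^{1-j}]$ and its mirror image about $1/2$ into 16 equal parts. Discard the two remaining end intervals. This gives $K\le(s+q)^C$ disjoint semialgebraic *bands* $\{a(x)<y<b(x)\}$, where we set $a=b=0$ if the original fiber is empty or a point. The bands cover all but measure $2^{-q-2}$ of the cube.

Each nonempty band fiber is at distance at least $16(b-a)$ from the ends of the original fiber. By Lemma A.2,
$$\frac{|\partial_y^jf_i(x,y)|}{j!}\le\frac{2^q}{\big(2(b(x)-a(x))\big)^j}\qquad\text{for }y\in[a(x),b(x)],\ j\le m.\tag{9}$$
Thus the Taylor polynomial of degree $m-1$ at $a(x)$ approximates $f_i(x,\cdot)$ on the band within $2^{q-m}=2^{-q-1}$.

*Approximating the coefficients.* Let $\delta$ be the largest power of two not exceeding $2^{-q-4}/K$. Fix a band and let $G=\{x:b(x)-a(x)\ge6\delta\}$. For $x\in G$, write the Taylor polynomial as $\sum_{j<m}c_{i,j}(x)y^j$. Set $c_{i,j}=0$ outside $G$. By (9) and the binomial formula, $|c_{i,j}|\le2^{q+m}\delta^{-m}$.

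Apply the induction hypothesis to the family consisting of $a$, $b$, $\mathbb 1_G$ and all the $c_{i,j}$, with the parameter $q'$ defined by $2^{q'}=2^{q+m+1}\delta^{-m}$. This family has total size at most $(s+q)^C$, and $q'\le C(q+\log s)^2$.

On each resulting cell $A'$, the function $\mathbb 1_G$ is within $1/4$ of a polynomial. It is therefore constant, by connectedness. Keep the cells contained in $G$. On each, denote the approximating polynomials by tildes and output
$$\{(x,y):x\in A',\ \tilde a(x)+\delta<y<\tilde b(x)-\delta\},\qquad P_i(x,y)=\sum_{j<m}\tilde c_{i,j}(x)y^j .$$

*Verification.* Since $2^{-q'}\le\delta$ and $b-a\ge6\delta$, the output set is a cell contained in the band. The output cells are thus disjoint. On each of them the error is at most $2^{-q-1}+m2^{-q'}\le2^{-q}$, which proves (ii).

Each band loses measure at most $6\delta+2^{-q'}\le7\delta$. The uncovered measure is therefore at most $2^{-q-2}+7K\delta\le2^{-q}$, which proves (i).

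Property (iii) and the time bound follow from the induction hypothesis and the bound on $q'$, since the depth of the induction is bounded in terms of $d$. □

**Proof of Proposition 3.1.** Rescale $B_1\times B_2$ to the unit cube, keeping the variables of $B_2$ last. Apply Lemma A.3 to $f$ with parameter $q'=2q+C$. Then $\sum_\alpha\mathbb 1_{A_\alpha}P_\alpha$ is within $2^{-q'}+2^{q-q'}$ of $f$ in $L^1$.

Integrating $\mathbb 1_{A_\alpha}P_\alpha$ in its last variable gives the indicator of the base cell times a rational polynomial. Repeat this $l$ times and undo the rescaling. These boundedly many operations increase sizes only polynomially. For $C$ large, the resulting sum is within $2^{-q-1}$ of $\int_{B_2}f(\cdot,y)\,dy$ in $L^1(B_1)$.

The sum has at most $(s+q)^C$ summands, each of degree at most $(q+\log s)^C$. Rounding their coefficients to dyadic numbers with $(q+\log s)^C$ bits, for a larger $C$, adds at most $2^{-q-1}$ to the error. □
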